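# Competitive Equilibrium with Chores: Robust Existence and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the existence of a competitive equilibrium (CE) with chores when disutilities are linear and each agent can do only the chores in her skill set. A CE may then fail to exist, even with equal incomes (CEEI). The known sufficient condition requires any two skill sets to be equal or disjoint. We ask which instances are *robust*, meaning that they have a CE whichever fully skilled agents join them. Let $K$ be the simplicial complex generated by the complements of the skill sets. We give two characterizations:

- In the CEEI model with at least seven chores, an instance is robust if and only if $K$ or its Alexander dual is not contractible.
- In the exchange model, an instance with positive endowments is robust if and only if the Euler characteristic of $K$ is not $1$.

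The existence halves hold under weaker assumptions and strictly extend the known sufficient condition in both models.

As a consequence, robustness in the CEEI model is undecidable, even if all given disutilities are $1$ or $\infty$ and each agent is unable to do at most six chores. On the same instances, robustness in the exchange model can be decided in polynomial time.

## 1 Introduction

*Competitive equilibrium (CE)* is a standard way to divide items among agents. In the *exchange* model, agents bring endowments and trade them at prices that clear the market. In the *Fisher* model all endowments are proportional, and in *CE with equal incomes (CEEI)* they are identical. We consider linear preferences throughout.

**CE with goods.** For goods, Gale [Gal76] gave a necessary and sufficient condition for existence. It depends only on who owns which goods and who wants which goods.

**CE with chores.** A CEEI with chores exists when all disutilities are finite [BMSY17]. An infinite disutility models a missing skill, and one such entry can rule out a CE. Chaudhury, Garg, McGlaughlin and Mehta [CGMM22a] show that deciding existence is NP-complete. They also prove existence when the skill sets are pairwise equal or disjoint and a connectivity condition holds. Under these conditions, the same authors [CGMM22b] give a combinatorial FPTAS for CEEI and prove PPAD-hardness for the exchange model.

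These conditions exclude all partially overlapping skills. They even exclude two teams of specialists together with one *generalist*, that is, an agent who can do every chore. Yet a generalist only makes it easier to cover the work, and an open platform cannot choose the preferences of its future members. This suggests the following question.

> *Which instances have a CE no matter which generalists join them?*

We call such instances *robust*. Let $N_i$ be the set of chores that agent $i$ can do, and define two simplicial complexes on the set $[m]$ of chores:
$$K=\{S : S\cap N_i=\emptyset \text{ for some } i\},\qquad L=\{S : N_i\not\subseteq S \text{ for all } i\}.$$
They are Alexander duals: $S\in L$ if and only if $[m]\setminus S\notin K$. The complex $\{\emptyset\}$ is the empty space, which is not contractible. Our first result shows that, with at least seven chores, these complexes determine robustness in the CEEI model. The finite disutilities of the instance play no role.

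**Theorem 1.**

- (a) *If $K$ or $L$ is not contractible, then every Fisher instance with these skill sets has a CE.*
- (b) *If both are contractible and $m\ge 7$, then to every CEEI instance with these skill sets one can add finitely many generalists so that no CEEI exists.*

The exchange model has a different answer. A *hitting set* is a set of chores that meets every $N_i$. Let
$$\iota=\#\{\text{hitting sets of odd size}\}-\#\{\text{hitting sets of even size}\}.$$
This number equals $1-\chi(K)$, where $\chi$ is the Euler characteristic. We use the following ownership condition, which holds whenever all endowments are positive.

**(O)** For every nonempty $Z\subsetneq[m]$ that is a union of skill sets, some agent with $N_i\subseteq Z$ owns part of a chore outside $Z$.

**Theorem 2.**

- (a) *If $\iota\neq0$, then every exchange instance with these skill sets that satisfies (O) has a CE.*
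- (b) *If $\iota=0$, then to every exchange instance with these skill sets and positive endowments one can add finitely many generalists, with nonnegative endowments, so that no CE exists.*

Theorem 2(a) contains the existence theorem of [CGMM22a] (see Observation 8). It also covers many overlapping patterns, such as a cycle of chores in which the skill sets are the consecutive pairs.

The results of [CGMM22b] separate the two models computationally, with CEEI being the easier one. For robustness, the order is reversed.

**Theorem 3.** *Consider CEEI instances that have a CE, whose disutilities are all $1$ or $\infty$, and in which each agent has at most six infinite disutilities.*

- (a) *It is undecidable whether such an instance is robust in the CEEI model.*
- (b) *No computable function of the numbers of agents and chores bounds how many generalists are needed to leave a non-robust instance without a CEEI.*
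- (c) *Robustness of such an instance in the exchange model can be decided in polynomial time.*

The bound $m\ge7$ in Theorem 1(b) comes from the $h$-cobordism theorem. We do not settle that statement for $m\le6$. We also do not give efficient algorithms for finding the equilibria that we prove to exist.

**Organization of the rest of the paper.** Section 2 gives the definitions and outlines the proofs. Section 3 contains examples and related work. Section 4 proves Theorem 1 and Theorem 3(a, b). Section 5 proves Theorem 2 and Theorem 3(c).

## 2 Model and Technical Overview

There are $n\ge1$ agents and $m\ge2$ divisible chores. Agent $i$ has disutility $d_{ij}\in(0,\infty]$ per unit of chore $j$. Her *skill set* $N_i=\{j:d_{ij}<\infty\}$ is nonempty. Let $\Delta$ be the simplex of nonnegative price vectors with sum $1$, and let $\Delta^\circ$ be its relative interior. We write $\mathbf 1$ for the all-ones vector, $p(S)$ for $\sum_{j\in S}p_j$, and $\simeq$ for homotopy equivalence.

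**Exchange model.** Agent $i$ has an endowment $w_i\in\mathbb R^m_{\ge0}$, and every chore has positive supply $\sum_i w_{ij}$. Endowments are *positive* if all $w_{ij}>0$. A *minimum pain per buck (MPB)* chore of agent $i$ is one that minimizes $d_{ij}/p_j$. Nobody does an unpaid chore, so equilibrium prices are positive.

**Definition 4.** A CE consists of prices $p\in\Delta^\circ$ and bundles $x_i\in\mathbb R^m_{\ge0}$ such that

1. $\sum_i x_{ij}=\sum_i w_{ij}$ for every chore $j$,
2. $x_{ij}>0$ only if $j$ is an MPB chore of $i$, and
3. $p\cdot x_i=p\cdot w_i$ for every agent $i$.

The *economy graph* has an edge from $i$ to $i'$ if $i$ owns part of a chore in $N_{i'}$.

**Theorem 5** ([CGMM22a], as used in [CGMM22b]). *A CE exists if $(SC_1)$ the economy graph is strongly connected and $(SC_2)$ the distinct skill sets partition $[m]$.*

**CEEI model.** An instance is a *Fisher instance* if every $w_i$ is a positive multiple of $\mathbf 1$. It is a *CEEI instance* if every $w_i=\mathbf 1$. After rescaling quantities and prices, this is the usual model with unit supplies and equal earning requirements.

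**Definition 6.** An *extension* of an instance adds finitely many (possibly zero) agents with skill set $[m]$. We call them *newcomers*, and we call the original agents *incumbents*. An instance is *robust in the exchange model* if all its extensions have a CE. A CEEI instance is *robust in the CEEI model* if all its extensions that are CEEI instances have a CE.

We identify $K$ with its realization $\{p\in\Delta: p(N_i)=0\text{ for some }i\}\subseteq\partial\Delta$. These are the prices at which some agent cannot earn anything.

**Observation 7.** *We have $\iota=1-\chi(K)$ and $\partial\Delta\setminus K\simeq L$. Extensions preserve $K$, $L$, $\iota$ and condition (O).*

*Proof.* The hitting sets are the sets outside $K$. The sum of $(-1)^{|S|-1}$ is $0$ over all subsets of $[m]$, and it is $\chi(K)-1$ over $K$. This gives the formula for $\iota$.

The space $\partial\Delta\setminus K$ deformation retracts to the part of the barycentric subdivision of $\partial\Delta$ spanned by the faces outside $K$. Taking complements identifies this part with the barycentric subdivision of $L$. The last statement follows from the definitions. ∎

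**Observation 8.** *Conditions $SC_1$ and $SC_2$ imply $\iota=\pm1$ and (O).*

*Proof.* Suppose the partition has $r$ blocks. A hitting set chooses a nonempty subset of each block, so $\iota=(-1)^{r-1}$. Let $Z$ be a nonempty proper union of blocks. By $SC_1$, some edge goes from an agent with $N_i\subseteq Z$ to an agent with $N_{i'}\cap Z=\emptyset$. Then $i$ owns part of a chore outside $Z$. ∎

### 2.1 Overview for the CEEI Model

**Existence.** After smoothing, the total work offered in a Fisher instance is the gradient of a potential on $\Delta\setminus K$. The potential tends to $-\infty$ at $K$. If any skill is missing, it therefore has no minimum, and we must also look for saddle points.

Suppose there is no critical point. Then the descending flow retracts $\Delta$ onto $K$, and the ascending flow retracts $\Delta\setminus K$ onto $\partial\Delta\setminus K$. So both $K$ and $L$ are contractible.

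**Removing the equilibria.** For the converse, we enclose the critical points of a reference potential in a contractible region. The flow enters it through a set homotopy equivalent to $K$ and leaves through one homotopy equivalent to $L$. If both are contractible and $m\ge7$, the $h$-cobordism theorem makes the region a product. We can then modify the potential inside the region so that no critical point remains.

**Constructing the newcomers.** The modification must be produced by finitely many linear agents. A population with independent exponential disutilities does the same amount of every chore at all positive prices. Perturbing its density adds a small multiple of any compactly supported gradient to its work. A second, small population imitates the skills of the incumbents and supplies the reference potential. We discretize both with a one-sided error, so that at every price some chore remains unfinished.

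### 2.2 Overview for the Exchange Model

With unequal endowments, newcomers can produce perturbations that are not gradients. By Hopf's theorem, the only obstruction to removing all zeros of a vector field is then its degree. We show that this degree is $\iota$.

## 3 Applications and Further Related Work

**Shifts on a cycle.** Let the skill sets be all pairs $\{j,j+1\}$ modulo $m\ge3$. The hitting sets are the vertex covers of the cycle, and a transfer matrix gives
$$\iota=-\operatorname{tr}\begin{pmatrix}0&-1\\1&-1\end{pmatrix}^m=-2\cos(2\pi m/3)\ne0.$$
Hence a CE exists for all finite disutilities on these skill sets and all positive endowments. There may be any positive number of agents of each type, and any number of generalists.

**At most two missing skills.** If each agent is unable to do at most two chores, then $K$ is a graph. A CEEI exists whenever this graph is not a tree. For example, take four agents who cannot do $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ and $\{4\}$, respectively. Here $K$ is disconnected and $\chi(K)=1$. This instance is robust in the CEEI model but not in the exchange model.

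**Both complexes are needed.** Every complex other than the full simplex occurs as $L$. Take an acyclic two-dimensional complex that is not simply connected, with $m\ge7$. The argument of Section 4.5, with $K$ and $L$ exchanged, shows that $K$ is contractible. A CEEI still always exists, because $L$ is not contractible.

**Related work.** Bogomolnaia et al. [BMSY17] describe CE with chores as critical points of the product of disutilities, which is also the potential used by the algorithm of [CGMM22b]. Our potential on prices is the dual one of Chaudhury, Kroer, Mehta and Nan [CKMN24, CKMN25]. Its descending flow is their *relative tâtonnement*, which they analyze for finite disutilities. Computing an exact CE in the Fisher model with finite disutilities was recently shown to be CLS-complete [KMN26, LMT+26].

Several classical ideas enter the proofs. The retraction argument is an instance of Ważewski's principle [Waz47]. Index theory for equilibria goes back to Dierker [Die72], and Mas-Colell [Mas77] constructs economies with prescribed equilibria. Recovering a distribution of preferences from mixed derivatives is the Williams–Daly–Zachary construction from discrete choice (see [McF81]). Using one group of owners per item to produce an arbitrary field follows Mantel [Man76]. The converse statements are similar in form to the maximal domain theorem of Gul and Stacchetti [GS99] for indivisible goods. We know of no earlier work that relates existence with chores to the topology of the skill sets.

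## 4 Robust Existence in the CEEI Model

We state the lemmas of Sections 4.1 and 4.4 for general endowments, since Section 5 uses them too.

### 4.1 Work Fields

A *work field* is a continuous map $y:\Delta\setminus K\to\mathbb R^m_{\ge0}$ such that, for some constant $b\in(0,1]$ and all $p$,

- (W1) $p\cdot y(p)=1$,
- (W2) $y_j(p)=0$ whenever $p_j=0$, and
- (W3) $\sum_{j\in N_i}p_jy_j(p)\ge b$ for every agent $i$.

Let $X_y=y-\frac1m(\sum_jy_j)\mathbf 1$ be the projection of $y$ to the tangent space of $\Delta$.

**Lemma 9.** *Let $y$ be a work field.*

- (a) *$X_y(p)=0$ if and only if $y(p)=\mathbf 1$.*
- (b) *If $p_j=0$, then the $j$-th coordinate of $X_y(p)$ is at most $-1/m$.*
- (c) *The set $\{p:\min_jy_j(p)\ge1-b/2\}$ is a compact subset of $\Delta^\circ$. So is the union of these sets over all convex combinations of two work fields with the same constant $b$.*

*Proof.* Part (a) follows from (W1). That condition also gives $\max_ky_k\ge1$, so (b) follows from (W2).

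For (c), suppose $\min_jy_j(p)\ge1-b/2$. Then for every $i$,
$$b\le1-\sum_{j\notin N_i}p_jy_j\le1-(1-b/2)(1-p(N_i))\le b/2+p(N_i).$$
So the set in question is a closed subset of the compact set $\{p\in\Delta:p(N_i)\ge b/2\ \forall i\}\subseteq\Delta\setminus K$. It avoids $\partial\Delta$ by (W2). The same argument applies to pairs $(p,s)$, where $s\in[0,1]$ is the coefficient of the convex combination. ∎

In this subsection and the next, we rescale units so that every supply is $1$. For an even integer $q\ge2$, define the smoothed demands
$$x^q_{ij}(p)=(p\cdot w_i)\,\frac{p_j^{q-1}d_{ij}^{-q}}{\sum_k(p_k/d_{ik})^q},\qquad y^q=\sum_ix^q_i,$$
where $1/\infty=0$. We have $p\cdot x_i^q=p\cdot w_i$. If the endowments are positive, $y^q$ is a work field with $b=\min_{i,j}w_{ij}$.

**Lemma 10.** *Suppose the instance satisfies (O). Let $w^t\to w$ be positive endowments with unit supplies, and let $q_t\to\infty$. If for every $t$ the field $y^{q_t}$ for endowments $w^t$ equals $\mathbf 1$ at some $p^t$, then the instance has a CE.*

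*Proof.* The smoothed demands $x^t$ at $p^t$ have entries in $[0,1]$. Pass to a subsequence along which $(p^t,x^t)\to(p,x)$. The limit allocates all chores, respects the skill sets, and satisfies $p\cdot x_i=p\cdot w_i$. If $j,k\in N_i$ and $p_j/d_{ij}<p_k/d_{ik}$, then
$$\frac{x^t_{ij}}{x^t_{ik}}=\frac{d_{ik}}{d_{ij}}\left(\frac{p^t_j/d_{ij}}{p^t_k/d_{ik}}\right)^{q_t-1}\longrightarrow0,$$
so $x_{ij}=0$.

It remains to show that $Z=\{j:p_j=0\}$ is empty. Each $j\in Z$ has an agent $i$ with $x_{ij}>0$, and the previous step gives $j\in N_i\subseteq Z$. Thus $Z$ is a union of skill sets, and $Z\ne[m]$. Any agent with $N_i\subseteq Z$ earns nothing, so she owns nothing outside $Z$. By (O), $Z$ is empty. ∎

### 4.2 Existence

**Lemma 11.** *Consider a Fisher instance and an even $q\ge2$. If $X=X_{y^q}$ has no zero, then $K$ and $L$ are contractible.*

*Proof.* Write $w_i=b_i\mathbf 1$. In the hyperplane containing $\Delta$, the field $X$ is the gradient of
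$$f_q(p)=\frac1q\sum_ib_i\log\sum_k(p_k/d_{ik})^q.$$
This function is smooth on a neighborhood of $\Delta\setminus K$. The function $g=\exp f_q$ extends continuously to $\Delta$, with zero set $K$.

For $a>0$, the norm $|X|$ is bounded away from zero on the compact set $\{p\in\Delta:g\ge a\}$. Along the flow, $f_q$ changes at rate $|X|^2$. Hence no trajectory of $X$ or $-X$ stays in this set forever.

By Lemma 9(b), trajectories of $-X$ cannot leave $\Delta$. So from every point with $g\ge a$ they reach the level $g=a$. They cross it transversally, so the hitting time is continuous. This defines a retraction of $\Delta$ onto $\{g\le a\}$. For small $a$, that set lies in a neighborhood of the subcomplex $K$ which retracts onto $K$. Therefore $K$ is a retract of $\Delta$, and in particular it is nonempty and contractible.

Trajectories of $X$ stay away from $K$, so they reach $\partial\Delta\setminus K$ in finite time. By Lemma 9(b), they leave $\Delta$ immediately afterwards. The first hitting time is therefore continuous, and we obtain a retraction of $\Delta\setminus K$ onto $\partial\Delta\setminus K\simeq L$. The set $\Delta\setminus K$ is star-shaped about the barycenter. Hence $L$ is contractible. ∎

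### 4.3 Removing the Critical Points

We now fix a reference potential that depends only on the skill sets:
$$Q(p)=\prod_{i\in[n]}\sum_{k\in N_i}p_k^2,\qquad f=\frac1{2n}\log Q,\qquad y^*_j=\frac{\partial f}{\partial p_j}=\frac1n\sum_{i:\,j\in N_i}\frac{p_j}{\sum_{k\in N_i}p_k^2}.$$
Then $y^*$ is a work field, and $X^*=X_{y^*}$ is the gradient of $f$ on $\Delta\setminus K$.

We use three standard facts. In the first two, $g\ge0$ is a polynomial on a semialgebraic set $A$, the sets are taken inside $A$, and $t>0$ is sufficiently small.

- (F1) $\{g\ge t\}\simeq\{g>0\}$ and $\{g=t\}\simeq\{0<g<t\}$. This follows from Hardt triviality [BCR98, Section 9.3].
- (F2) If $A$ is compact, then $\{g<t\}\simeq\{g=0\}$ [Dur83].
- (F3) Removing part of the boundary of a topological manifold preserves its homotopy type. This follows from the existence of a collar.

**Lemma 12.** *There is a compact $(m-1)$-dimensional manifold with corners $W\subset\Delta^\circ$, with boundary $V_0\cup\Sigma\cup V_1$, such that:*

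- (a) *All zeros of $X^*$ lie in the interior of $W$.*
- (b) *$X^*$ enters $W$ transversally along $V_0$ and leaves transversally along $V_1$. The side $\Sigma$ consists of trajectories from $\partial V_0$ to $\partial V_1$, which identify it with $\partial V_0\times[0,1]$.*
- (c) *Every value of $f$ on $V_0$ is smaller than every value on $V_1$.*
- (d) *$W$ is contractible, $V_0\simeq K$, and $V_1\simeq L$.*

*Proof.* By Lemma 9, the zeros of $X^*$ form a compact subset of $\Delta^\circ$. Choose $\eta>0$ so small that $Q>\eta$ at all zeros, and that (F1) and (F2) apply to $Q$ on the sets used below. We also take $\eta$ to be a regular value of $Q$ on every open face of $\Delta$. Then $Y=\{p\in\Delta:Q\ge\eta\}$ is a compact manifold with corners.

Let $R(p)=\prod_jp_j$. By Lemma 9(b) and compactness, there is $\rho>0$ such that $X^*_j\le-1/(2m)$ whenever $p\in Y$ and $p_j\le\rho$. If $p\in Y$ and $R(p)=\tau\le\rho^m$, then some $p_j\le\tau^{1/m}$. The derivative of $\log R$ along $X^*$ therefore satisfies
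$$\sum_j\frac{X^*_j}{p_j}\le-\frac1{2m\,\tau^{1/m}}+\frac{m\max_Y|X^*|}{\rho}.$$
Choose $\tau$ so small that this is negative, that $R>\tau$ at all zeros, and that (F1) and (F2) apply to $R$ on $Y$ and on $\Delta\cap\{Q=\eta\}$. We also take $\tau$ to be a regular value of $R$ on $\Delta^\circ\cap\{Q=\eta\}$.

Define the following subsets of $\Delta^\circ$:
$$P=\{Q\ge\eta,\ R\ge\tau\},\qquad B=\{Q=\eta,\ R\ge\tau\},\qquad T=\{Q\ge\eta,\ R=\tau\}.$$
The field enters $P$ transversally along $B$ and leaves transversally along $T$. By (F1)–(F3),
$$
\begin{aligned}
P&\simeq\Delta^\circ\cap\{Q\ge\eta\}\simeq\Delta^\circ,\\
B&\simeq\Delta^\circ\cap\{Q=\eta\}\simeq\Delta^\circ\cap\{Q<\eta\}\simeq\Delta\cap\{Q<\eta\}\simeq K,\\
T&\simeq Y\cap\{0<R<\tau\}\simeq Y\cap\{R<\tau\}\simeq Y\cap\partial\Delta\simeq\partial\Delta\setminus K\simeq L.
\end{aligned}
$$

Let $\varphi_t$ be the flow of $X^*$. For a small $\varepsilon>0$, attach a collar below $B$:
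$$W=P\cup\varphi_{[-\varepsilon,0]}(B),\quad V_0=\varphi_{-\varepsilon}(B),\quad V_1=T,\quad \Sigma=\varphi_{[-\varepsilon,0]}(B\cap T).$$
Near $B\cap T$, use the coordinates $(v,t)\mapsto\varphi_t(v)$ with $Q(v)=\eta$. There $W=\{r(v)\ge0,\ -\varepsilon\le t\le r(v)\}$, where $r(v)$ is the signed time at which the trajectory through $v$ meets $R=\tau$. The function $r$ is smooth and has $0$ as a regular value. So $W$ is a manifold with corners.

Parts (a), (b) and (d) now follow from the construction. Part (c) holds because $Q<\eta$ on $V_0$ and $Q\ge\eta$ on $V_1$. ∎

**Theorem 13** (Relative $h$-cobordism theorem, special case [Sma62]). *Let $W$ be a compact smooth manifold with corners of dimension at least $6$. Suppose it is a cobordism from $V_0$ to $V_1$ whose side is given as a product $\partial V_0\times[0,1]$. If $W$, $V_0$ and $V_1$ are contractible, then this product extends to a diffeomorphism $W\cong V_0\times[0,1]$ with ends $V_0$ and $V_1$.*

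**Lemma 14.** *If $K$ and $L$ are contractible and $m\ge7$, then there is a smooth function $h$ with compact support in $\Delta^\circ$ such that $f+h$ has no critical point in $\Delta^\circ$.*

*Proof.* Lemma 12 and Theorem 13 give coordinates $(v,t)\in V_0\times[0,1]$ on $W$. We first adjust them near the boundary.

By Lemma 12(b), the derivative of $t$ along $X^*$ is positive on $\partial W$, and hence near $\partial W$. Use a cutoff supported in that neighborhood to interpolate between $X^*$ near $\partial W$ and $\partial_t$ elsewhere. The resulting field is tangent to $\Sigma$, and the derivative of $t$ along it is positive everywhere. Normalize this derivative to $1$. The flow from $V_0$ then gives new product coordinates in which $\partial_t$ is a positive multiple of $X^*$ near $\partial W$. In these coordinates,
$$\partial_tf>0\ \text{ near }\partial W,\qquad f(v,0)<f(v,1)\ \text{ for all }v.$$

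Choose a smooth cutoff $a:[0,1]\to[0,1]$ that equals $1$ near the endpoints. Take its support so close to the endpoints that $\partial_tf>0$ wherever $a(t)>0$, and that
$$\lambda(v)=\frac{f(v,1)-f(v,0)-\int_0^1a(s)\,\partial_tf(v,s)\,ds}{\int_0^1(1-a(s))\,ds}>0\quad\text{for all }v.$$
Set
$$f_1(v,t)=f(v,0)+\int_0^t\big[a(s)\,\partial_tf(v,s)+(1-a(s))\lambda(v)\big]\,ds.$$
Then $\partial_tf_1>0$ everywhere, and $f_1=f$ near $t=0$ and $t=1$.

Next choose a smooth $\psi:V_0\to[0,1]$ that equals $1$ near $\partial V_0$ and is supported on those $v$ for which $\partial_tf(v,\cdot)>0$ throughout $[0,1]$. The function $f_2=\psi f+(1-\psi)f_1$ agrees with $f$ near $\partial W$. Since $\psi$ does not depend on $t$, we have $\partial_tf_2>0$.

Take $h=f_2-f$ on $W$ and $h=0$ elsewhere. There are no critical points outside $W$, by Lemma 12(a). ∎

### 4.4 Constructing the Newcomers

A *population* is a probability distribution on disutility vectors with a common skill set. For positive prices $p$, let $\sigma_j(p)$ be the probability that $j$ is an MPB chore. Let $p^{j,\lambda}$ denote $p$ with its $j$-th coordinate multiplied by $\lambda$. The population is *regular* if there is a constant $C$ such that
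$$\sigma_j(p^{j,\lambda})\le\lambda^C\sigma_j(p)\quad\text{for all }p,\ j\text{ and }\lambda\ge1.$$

For example, let $E_1,\dots,E_m$ be independent exponential variables with mean $1$. Put $d_j=E_j^{1/r}$ for $j\in N$, and $d_j=\infty$ otherwise. Then $(d_j/p_j)^r$ is exponential with rate $p_j^r$, so
$$\sigma_j(p)=\frac{p_j^r}{\sum_{k\in N}p_k^r}\qquad(j\in N).\tag{1}$$
This population is regular with $C=r$.

For $\pi\in\mathbb R^m$, let $p(\pi)_j=e^{\pi_j}/\sum_ke^{\pi_k}$. For a function $h$ on $\Delta^\circ$, write $D_jh$ for the derivative of $h(p(\pi))$ with respect to $\pi_j$. Since $D_jp_k=p_k(1_{k=j}-p_j)$,
$$\sum_kz_k\,D_jp_k=p_jz_j\quad\text{whenever }p\cdot z=0.\tag{2}$$

**Lemma 15.** *Let $h$ be smooth with compact support in $\Delta^\circ$. For all sufficiently small $\kappa>0$, there is a regular population of generalists with $\sigma_j=p_j+\kappa D_jh$ on $\Delta^\circ$ for all $j$.*

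*Proof.* An agent's choice depends only on the class of $c=\log d$ in $\Gamma=\mathbb R^m/\mathbb R\mathbf 1$. Fixing one coordinate gives a chart on $\Gamma$. The changes of chart have determinant $\pm1$, so all these charts define the same Lebesgue measure. Population (1) with $r=1$ and $N=[m]$ has a positive continuous density $\rho_0$ on $\Gamma$, and it has $\sigma_j=p_j$.

The function $\tilde h(\pi)=h(p(\pi))$ has compact support on $\Gamma$. So does
$$\rho=(-1)^{m-1}\partial_1\cdots\partial_m\tilde h.$$
In the chart $c_j=\pi_j$, chore $j$ is an MPB chore at $p(\pi)$ exactly when $c_k\ge\pi_k$ for all $k\ne j$. Integrating one variable at a time shows that the integral of $\rho$ over this orthant is $\partial_j\tilde h(\pi)$. The $m$ orthants partition $\Gamma$ up to a null set, so $\int_\Gamma\rho=\sum_j\partial_j\tilde h=0$.

For small $\kappa$, the function $\rho_0+\kappa\rho$ is therefore a positive probability density with the required $\sigma_j$. The derivative $D_j\log\sigma_j$ is continuous and equals $1-p_j$ outside a compact set. It is thus bounded, which gives regularity. ∎

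**Lemma 16.** *Given a regular population and $\theta>0$, there is a finite list of disutility vectors with the same skill set and the following property. For all $p\in\Delta^\circ$ and all $j$, chore $j$ is an MPB chore for at most a $(1+\theta)\sigma_j(p)$ fraction of the list.*

*Proof.* Choose $\lambda>1$ with $\lambda^{C+1}\le1+\theta$. Round each finite disutility $d_k$ down to a power $\hat d_k$ of $\lambda$. If $j$ is an MPB chore for $\hat d$ at $p$, then for all $k\ne j$,
$$\frac{d_j}{\lambda p_j}\le\frac{\hat d_j}{p_j}\le\frac{\hat d_k}{p_k}\le\frac{d_k}{p_k}.$$
So $j$ is an MPB chore for $d$ at $p^{j,\lambda}$. This has probability at most $\lambda^C\sigma_j(p)$.

The distribution $\hat\mu$ of $\hat d$ has countable support. Condition it on a finite set of atoms with total mass greater than $1/\lambda$, and approximate the resulting probabilities by rationals. This gives a finitely supported rational distribution that is pointwise at most $\lambda\hat\mu$. Clearing denominators gives the list. ∎

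**Lemma 17.** *Let $I$ be an instance with positive endowments. Let $z:\Delta^\circ\to\mathbb R^m$ be smooth with compact support, and suppose that $p\cdot z(p)=0$ and $y^*(p)+z(p)\ne\mathbf 1$ for all $p\in\Delta^\circ$. Then:*

- (a) *$I$ has an extension with no CE.*
- (b) *If $I$ is a CEEI instance, and $p_jz_j=D_jh$ for all $j$ and some smooth compactly supported $h$, then the extension can be chosen to be a CEEI instance.*

*Proof.* We first note that there is $\gamma>0$ with
$$\min_j\big(y^*_j(p)+z_j(p)\big)\le1-\gamma\quad\text{for all }p\in\Delta^\circ.\tag{3}$$
Outside a compact set, this follows from Lemma 9(c). On the compact set the minimum is continuous. It is below $1$ because $p\cdot(y^*+z)=1$ and $y^*+z\ne\mathbf 1$.

*Populations.* Take a small rational $\delta>0$ and put $\kappa=\delta/(1-\delta)$. We form groups $g$, each with a regular population and an endowment $w_g$, such that $\sum_gw_g=\mathbf 1$. The *work* of group $g$ on chore $j$ is $(p\cdot w_g)\sigma_{gj}(p)/p_j$.

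For each incumbent $i$, form a group of *imitators* with endowment $(\delta/n)\mathbf 1$ and population (1), where $r=2$ and $N=N_i$. The total work of the imitators is $\delta y^*$. They are not yet generalists; we correct this below.

The remaining groups come from Lemma 15.

- In case (b), use one group with endowment $(1-\delta)\mathbf 1$ and $\sigma_j=p_j+\kappa D_jh$.
- In case (a), use one group for each chore $k$. It owns $1-\delta$ units of chore $k$ and nothing else, and it has $\sigma_{kj}=p_j-\kappa D_jz_k$. Differentiating $p\cdot z=0$ and using (2) gives $-\sum_kp_kD_jz_k=p_jz_j$.

In both cases, the work of these groups is $(1-\delta)\mathbf 1+\delta z$. The total work of all groups is thus $(1-\delta)\mathbf 1+\delta(y^*+z)$. By (3), at every price some coordinate of the total work is at most $1-\delta\gamma$.

*Finitely many agents.* Choose $\theta>0$ with $(1+\theta)(1-\delta\gamma)\le1-\delta\gamma/2$, and replace each population by a list from Lemma 16. Let $u>0$ be the smallest endowment entry in $I$, and let $U$ be the largest supply in $I$. For a large integer $M\ge U$, divide the endowment $Mw_g$ equally among the list of group $g$.

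In case (b), choose $M$ so that each share is an integer multiple of $\mathbf 1$, and split the share among identical agents with endowment $\mathbf 1$. Arbitrarily large $M$ have this property. In both cases, every supply now lies in $[M,2M]$.

Finally, let $\bar d$ be the largest finite disutility of an imitator. Replace the infinite disutilities of all imitators by a number $\Lambda>2Mm\bar d/u$. All newcomers are now generalists.

*No equilibrium.* Suppose that $(p,x)$ is a CE of this extension. Incumbent $i$ earns at least $u$ from chores in $N_i$. Hence some $k\in N_i$ has $p_k\ge u/(2Mm)$. Every imitator of $i$ has pain per buck less than $\Lambda$ on $k$, and at least $\Lambda$ outside $N_i$. So the replacement by $\Lambda$ does not change her MPB chores at $p$.

The imitators of $i$ therefore earn their total of $M\delta/n$ inside $N_i$. This gives the better bound $\max_{k\in N_i}p_k\ge\delta/(2nm)$. It follows that an incumbent only does chores with price at least
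$$c=\frac{\delta}{2nm}\,\min_{i}\min_{j,k\in N_i}\frac{d_{ij}}{d_{ik}},$$
where $i$ ranges over the incumbents. The constant $c$ does not depend on $M$. The incumbents earn at most $U$ in total, so they do at most $U/c$ units of any chore.

An agent with endowment $w$ does at most $(p\cdot w)/p_j$ units of chore $j$, and does none unless $j$ is an MPB chore for her. By Lemma 16, the newcomers thus do at most $(1+\theta)M$ times the total work computed above. Hence the allocated amount of some chore is at most
$$M(1-\delta\gamma/2)+U/c.$$
For large $M$ this is less than $M$, contradicting complete allocation. ∎

**Proof of Theorem 1.** For (a), Lemmas 9(a) and 11 show that for every even $q\ge2$ there is a price with $y^q=\mathbf 1$. Fisher instances satisfy (O), so Lemma 10 gives a CE.

For (b), take $h$ from Lemma 14 and set $z_j=D_jh/p_j$. Then $p\cdot z=\sum_jD_jh=0$. By (2), $dh=\sum_jz_j\,dp_j$ on $\Delta^\circ$. If $y^*+z=\mathbf 1$ at some point, then $d(f+h)=\sum_jdp_j=0$ there, contrary to Lemma 14. So Lemma 17(b) applies. ∎

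By Observation 7, it follows that a CEEI instance with $m\ge7$ is robust in the CEEI model exactly when $K$ or $L$ is not contractible.

### 4.5 Undecidability

**Theorem 18** (Novikov; see [VKF74, §10] and [Tan16, Appendix]). *It is undecidable whether a given finite simplicial complex of dimension at most $5$ is contractible.*

**Proof of Theorem 3(a, b).** Let $A$ be a nonempty complex of dimension at most $5$. Take $m\ge10$ chores that include its vertices. For each of the $n_0$ maximal faces $S$ of $A$, create an agent with disutility $\infty$ on $S$ and $1$ elsewhere. Add $(m-1)n_0$ agents whose disutilities are all $1$. Then $K=A$, and no agent has more than six infinite disutilities.

This CEEI instance has a CE at uniform prices. Each agent must do $m$ units, and each chore has supply $mn_0$. The first $n_0$ agents can therefore take any chores they are able to do, and the other agents share the rest.

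Every set of at most three chores has a complement of size at least seven, which is not in $K$. So $L$ contains the full $2$-skeleton of the simplex and is simply connected. If $K$ is contractible, then $L\simeq\partial\Delta\setminus K$ has trivial reduced integral homology by Alexander duality. The theorems of Hurewicz and Whitehead then make $L$ contractible. By Theorem 1, the instance is robust in the CEEI model if and only if $A$ is not contractible. Part (a) follows from Theorem 18.

For (b), fix an instance and a number $r$. The statement that some $r$ newcomers leave it without a CEEI is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable bound on $r$ would make robustness decidable, contradicting (a). ∎

## 5 Robust Existence in the Exchange Model

For a work field $y$, the zeros of $X_y$ form a compact subset of $\Delta^\circ$. So $X_y$ has a Brouwer degree at $0$ on $\Delta^\circ$.

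**Lemma 19.** *For every work field $y$, the degree of $X_y$ is $\iota$.*

*Proof.* By Lemma 9(c), the zeros stay in a compact subset of $\Delta^\circ$ along the linear homotopy from $y$ to $y^*$. It therefore suffices to consider $X^*$.

We apply the Poincaré–Hopf formula with boundary [Mor29] to the manifold $W$ of Lemma 12. For a field that enters along $V_0$, leaves along $V_1$, and runs from one to the other along the side, it gives degree $\chi(W)-\chi(V_0)$. By Lemma 12(d) and Observation 7, this equals $1-\chi(K)=\iota$. ∎

**Proof of Theorem 2.** For (a), rescale to unit supplies. For integers $t\ge1$, set
$$w_i^t=(1-1/t)\,w_i+\frac1{tn}\mathbf 1,\qquad q_t=2t.$$
These endowments are positive and have unit supplies, so the corresponding $y^{q_t}$ is a work field. By Lemma 19, its projection has nonzero degree and hence a zero. Lemmas 9(a) and 10 give a CE.

For (b), choose a smooth closed ball $\mathcal B\subset\Delta^\circ$ that contains all zeros of $X^*$ in its interior. Since $\iota=0$, the map $X^*/|X^*|$ has degree zero on $\partial\mathcal B$. By Hopf's theorem, a map of degree zero between spheres of the same dimension is null-homotopic [Mil65, §7]. (For $m=2$, degree zero means that the signs at the two endpoints agree.) There is thus a smooth tangent field $X'$ on $\Delta^\circ$ that has no zeros and equals $X^*$ outside $\mathcal B$.

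Put $\xi=X'-X^*$ and $z=\xi-(p\cdot\xi)\mathbf 1$. Then $z$ is smooth, has compact support, and satisfies $p\cdot z=0$. The projection of $y^*+z$ to the tangent space is $X'$, so $y^*+z\ne\mathbf 1$ everywhere. Lemma 17(a) gives an extension with no CE. ∎

**Proof of Theorem 3(c).** By Theorem 2 and Observation 7, an instance with positive endowments is robust in the exchange model exactly when $\chi(K)\ne1$. If every agent has at most six infinite disutilities, then $K$ has at most $2^6n$ faces. We can list them and compute $\chi(K)$ in polynomial time. ∎

## References

[BCR98] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[BMSY17] A. Bogomolnaia, H. Moulin, F. Sandomirskiy, and E. Yanovskaia. Competitive division of a mixed manna. *Econometrica*, 85(6):1847–1871, 2017.

[CGMM22a] B. R. Chaudhury, J. Garg, P. McGlaughlin, and R. Mehta. On the existence of competitive equilibrium with chores. In *ITCS*, pages 41:1–41:13, 2022.

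[CGMM22b] B. R. Chaudhury, J. Garg, P. McGlaughlin, and R. Mehta. Competitive equilibrium with chores: Combinatorial algorithm and hardness. arXiv:2205.11363, 2022.

[CKMN24] B. R. Chaudhury, C. Kroer, R. Mehta, and T. Nan. Competitive equilibrium for chores: From dual Eisenberg–Gale to a fast, greedy, LP-based algorithm. In *EC*, 2024.

[CKMN25] B. R. Chaudhury, C. Kroer, R. Mehta, and T. Nan. Tâtonnement dynamics for Fisher markets with chores. arXiv:2511.21162, 2025.

[Die72] E. Dierker. Two remarks on the number of equilibria of an economy. *Econometrica*, 40, 1972.

[Dur83] A. Durfee. Neighborhoods of algebraic sets. *Trans. Amer. Math. Soc.*, 276, 1983.

[Gal76] D. Gale. The linear exchange model. *J. Math. Econom.*, 3(2):205–209, 1976.

[GS99] F. Gul and E. Stacchetti. Walrasian equilibrium with gross substitutes. *J. Econom. Theory*, 87:95–124, 1999.

[KMN26] C. Kroer, R. Mehta, and T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556, 2026.

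[LMT+26] Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng. Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589, 2026.

[Man76] R. Mantel. Homothetic preferences and community excess demand functions. *J. Econom. Theory*, 12, 1976.

[Mas77] A. Mas-Colell. On the equilibrium price set of an exchange economy. *J. Math. Econom.*, 4, 1977.

[McF81] D. McFadden. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press, 1981.

[Mil65] J. Milnor. *Topology from the Differentiable Viewpoint*. University Press of Virginia, 1965.

[Mor29] M. Morse. Singular points of vector fields under general boundary conditions. *Amer. J. Math.*, 51, 1929.

[Sma62] S. Smale. On the structure of manifolds. *Amer. J. Math.*, 84, 1962.

[Tan16] M. Tancer. Recognition of collapsible complexes is NP-complete. *Discrete Comput. Geom.*, 55, 2016. arXiv:1211.6254.

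[VKF74] I. A. Volodin, V. E. Kuznetsov, and A. T. Fomenko. The problem of discriminating algorithmically the standard three-dimensional sphere. *Russian Math. Surveys*, 29(5), 1974.

[Waz47] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.*, 20, 1947.
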